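# Iterated-Logarithmic Convergence of Distributed Neurodynamics with a Mollified SCAD Penalty: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case convergence rate of the neurodynamic system that Li, Guo and Meng proposed for least squares with a mollified smoothly clipped absolute deviation (SCAD) penalty. The graph is assumed connected, the mollification windows disjoint, and the time-scale ratio below an explicit bound. With $n$ unknowns, the distance of every trajectory to the equilibrium set is $O(1/\log_{\lceil n/2\rceil}t)$, where $\log_h$ is the $h$-fold iterated logarithm. For every $n$, an explicit instance has a trajectory attaining this order. If the limit is a local minimizer, the bound improves to $O(1/\log t)$. This order is attained by an open set of trajectories converging to a global minimizer of a problem with two equal columns. The upper bounds follow from sharp error bounds, which rest on an Ax–Schanuel-type property of the mollifier.

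## I. Introduction

The SCAD penalty [2] is piecewise quadratic, and SCAD-regularized least squares has Kurdyka–Łojasiewicz exponent $1/2$ [3]. Standard descent methods therefore converge linearly even to degenerate solutions.

To obtain a smooth multi-agent system, Li, Guo and Meng [1] convolve the derivative of the penalty with the standard bump function. They state an exponential estimate, up to a small residual, and emphasize that no second-order sufficient condition is assumed. However, their hypotheses on the coefficients and the mollification radius are used to make the Hessian at the limit positive definite [1, Thm. 2]. The degenerate case is left untreated.

General theory says little about this case. Kurdyka's inequality [4] gives no explicit rate. Gabrielov [5, Prop. 2.12], building on Rosenlicht [7], proved a Łojasiewicz inequality for Pfaffian functions, and Vorobjov [6] recently extended it from points to smooth zero sets. These bounds involve a tower of exponentials whose height is the order of a Pfaffian chain, with an unspecified exponent at the top. The natural chain for the mollified gradient has order up to $4n$. Tight bounds with a single logarithm are known for the exponential cone [8], with algorithmic consequences in [9]. It is not apparent from these results whether towers occur for a quadratic plus a separable penalty.

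This paper shows that they do, and finds their exact height. The contributions are as follows.

1. For arbitrary data and disjoint mollification windows, the distance to the stationary set is $O(1/\log_{\lceil n/2\rceil}(1/\|\nabla F\|))$ on bounded sets. Near a local minimizer one logarithm suffices (Theorem 1). No regularity of the stationary set is assumed, and both bounds are sharp up to constants.
2. Under an explicit time-scale condition, the same orders bound the distance of every trajectory to the equilibrium set (Theorem 2).
3. Both rates are attained (Theorems 3 and 4). The iterated logarithm is attained at a saddle point when $n\ge3$, for data tuned to the penalty parameters. The single logarithm is attained at a global minimizer, from an open set of initial states, for data that need no such tuning.

Section II fixes the setting. Sections III and IV prove the upper bounds, Section V gives the examples, and Section VI concludes.

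## II. Problem Description and Preliminaries

Let $\rho(s)=c\,e^{1/(s^2-1)}$ on $(-1,1)$ and $\rho=0$ elsewhere, with $\int\rho=1$. Put $I_0=\rho$ and $I_{\nu+1}(s)=\int_{-1}^sI_\nu$. Then $I_\nu(-1+u)=0$ for $u\le0$, and
$$I_\nu(-1+u)=e^{-(1+o(1))/(2u)}\qquad(u\downarrow0).\tag{1}$$
The mollified penalty of [1] is $p(t)=\int_0^tq$. Convolving the SCAD derivative with $\varepsilon^{-1}\rho(\cdot/\varepsilon)$ gives
$$q(t)=\lambda\Big(2I_1\big(\tfrac t\varepsilon\big)-1\Big)-\frac{\varepsilon}{a-1}\sum_{\pm}\pm\Big[I_2\big(\tfrac{\pm t-\lambda}\varepsilon\big)-I_2\big(\tfrac{\pm t-a\lambda}\varepsilon\big)\Big].\tag{2}$$
The function $p$ is even, nonnegative and nondecreasing in $|t|$. It is piecewise quadratic outside five *windows*, the closed intervals of radius $\varepsilon$ around $0,\pm\lambda,\pm a\lambda$. The objective is
$$F(x)=\tfrac12\|Ax-b\|^2+\sum_{j=1}^np(x_j),\qquad S=\{x:\nabla F(x)=0\}.$$

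The rows of $(A,b)$ are allocated to $N\ge2$ agents. Agent $i$ has cost $f_i(x)=\frac12\|A_ix-b_i\|^2+\frac1N\sum_jp(x_j)$. Write $f(\mathbf x)=\sum_if_i(x_i)$ and $\bar x=\frac1N\sum_ix_i$, and let $\mathbf L=L\otimes\mathrm{Id}_n$, where $L$ is the graph Laplacian. The system of [1] has state $z=(\mathbf m,\mathbf x,\boldsymbol\omega)$ and reads
$$\begin{aligned}\epsilon_1\dot{\mathbf m}&=-\eta\mathbf m-\nabla f(\mathbf x)-\mathbf L(\boldsymbol\omega+\mathbf x),\\ \epsilon_2\dot{\mathbf x}&=\mathbf m,\qquad \epsilon_1\dot{\boldsymbol\omega}=\mathbf L(\mathbf m+\mathbf x).\end{aligned}\tag{3}$$
Its equilibrium set $\mathcal E$ is given by $\mathbf m=0$, $\mathbf x=\mathbf 1\otimes x^*$ with $x^*\in S$, and $\mathbf L\boldsymbol\omega=-\nabla f(\mathbf x)$ [1, Thm. 1].

Let $\mu$ be the smallest positive eigenvalue of $L$, and $\ell$ the Lipschitz constant of $\nabla f+\mathbf L$. Condition (C1) is assumed throughout, and (C2) where stated.

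- **(C1)** The graph is undirected and connected, $a>2$, and $0<2\varepsilon<\lambda$.
- **(C2)** $\delta:=\epsilon_1/\epsilon_2<\min\{\eta/4,\ \mu^2/(8\eta),\ \eta\mu^2/\ell^2\}$.

Set $h=\lceil n/2\rceil$, and let $\log_h$ and $\exp_h$ denote $h$-fold iterates. We write $u\lesssim v$ for $u=O(v)$ and $u\prec v$ for $u=o(v)$. Constants may depend on the data, the parameters and the trajectory.

The following published facts are used.

- **(F1)** The functions $\exp$ and $I_\nu$ are definable in one o-minimal structure [12]. Definable choice holds, and the germs at $+\infty$ of definable functions form an ordered differential field $\mathcal H$, in which bounded germs converge [13].
- **(F2)** If $\varphi>0$ is definable and $C^1$ on a bounded open set, there is an increasing definable $C^1$ function $\psi$ with $\psi(0^+)=0$ and $\psi'(\varphi)\|\nabla\varphi\|\ge1$ wherever $\varphi$ is small [4].
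- **(F3)** The distance to a nonempty polyhedron is at most a constant times the constraint violation. The constant depends only on the constraint matrix [14].
- **(F4)** If a stable linear system with state $\xi$, input $w$ and output $e$ has $H_\infty$ norm below $\gamma$, some positive definite quadratic form $P(\xi)$ satisfies $\dot P\le\gamma^2\|w\|^2-\|e\|^2-c\|\xi\|^2$ with $c>0$ [15].
- **(F5)** An equilibrium of a $C^k$ vector field, $1\le k<\infty$, has a locally invariant $C^k$ manifold tangent to its center subspace [16].

## III. SCAD Mollification and Error Bounds

The first lemma says that the integrals of $\rho$ at different arguments are independent in a strong sense. Its proof follows the method of Ax [11]. Here $\mathrm d$ denotes the Kähler differential over $\mathbb C$.

**Lemma 1.** *Let $(\mathbb F,\partial)$ be a differential field with constants $\mathbb C$. Let $s_1,\dots,s_k$ be nonconstant with distinct squares, and put $\zeta_j=1/(s_j^2-1)$. Suppose $E_{j0}\neq0$, $\partial E_{j0}=E_{j0}\partial\zeta_j$, and $\partial E_{j\nu}=E_{j,\nu-1}\partial s_j$ for $\nu=1,2$. Then the $2k$ forms*
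$$\theta_{j\nu}=\mathrm dE_{j\nu}-E_{j,\nu-1}\,\mathrm ds_j$$
*are linearly independent over $\mathbb F$.*

*Proof.* We first note that $\mathrm dE/E=\mathrm d\zeta$ forces $\zeta$ and $E$ to be constant. Otherwise $E$ is algebraic over $\mathbb C(\zeta)$, and its norm is a nonzero rational solution of $Y'=mY$ with $m\ge1$, which is impossible.

Put $E_j=E_{j0}$, $J_{j0}=E_{j1}$, $J_{j1}=s_jE_{j1}-E_{j2}$, and
$$\alpha_j=\frac{\mathrm dE_j}{E_j}-\mathrm d\zeta_j\ne0,\qquad\vartheta_{jl}=\mathrm dJ_{jl}-s_j^lE_j\,\mathrm ds_j-J_{jl}\alpha_j .$$
Modulo $\alpha_j$, we have $\vartheta_{j0}=\theta_{j1}$ and $\vartheta_{j1}=s_j\theta_{j1}-\theta_{j2}$. All these forms vanish on $\partial$, and $\mathrm d\alpha_j=0$, $\mathrm d\vartheta_{jl}=\alpha_j\wedge\vartheta_{jl}$. By Cartan's formula, the Lie derivative along $\partial$ annihilates the $\alpha_j$ and $\vartheta_{jl}$. Applying it to a shortest relation shows that, for such forms, independence over $\mathbb C$ implies independence over $\mathbb F$. It therefore suffices to show that the $\vartheta_{jl}$ are $\mathbb C$-independent modulo $U=\operatorname{span}_{\mathbb C}\{\alpha_j\}$.

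Suppose $\sum_j\vartheta_j\in U$, where $\vartheta_j=c_{j0}\vartheta_{j0}+c_{j1}\vartheta_{j1}$, is a nontrivial relation with the fewest indices $j$. Applying $\mathrm d$ gives $\sum\alpha_j\wedge\vartheta_j=0$. Any $\mathbb C$-linear functional $\chi$ on the $\mathbb C$-span of these forms extends $\mathbb F$-linearly, and contraction gives
$$\sum\chi(\alpha_j)\vartheta_j=\sum\chi(\vartheta_j)\alpha_j\in U.$$
By minimality, all $\alpha_j$ in the relation equal one form $\alpha=\mathrm dE/E-\mathrm d\zeta$. Taking $\chi(\alpha)=1$ gives $\sum\vartheta_j=c\alpha$ with $c\in\mathbb C$.

By the first paragraph, $E_j/E$ is constant and $\zeta_j=\zeta+\tau_j$ with distinct $\tau_j\in\mathbb C$. Put $Y=(c+\sum c_{jl}J_{jl})/E$. After the constants $E_j/E$ are absorbed into the $c_{jl}$, the relation becomes
$$\mathrm dY+Y\,\mathrm d\zeta=\sum(c_{j0}+c_{j1}s_j)\,\mathrm ds_j.$$
Thus $Y$ is algebraic over $\mathbb C(\zeta)$. Since $s_j^2=1+1/(\zeta+\tau_j)$,
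$$Y'+Y=\sum_jc_{j0}s_j'-\sum_j\frac{c_{j1}}{2(\zeta+\tau_j)^2}.\tag{4}$$

The squarefree polynomials $(\zeta+\tau_j)(\zeta+\tau_j+1)$ are distinct. Hence, in a Galois extension containing $Y$ and the $s_j$, the $s_j$ transform by distinct nontrivial characters.

Project (4) on the trivial character and multiply by $e^\zeta$. The left side becomes the derivative of a meromorphic function, so it has no residues. This gives $c_{j1}=0$.

Projecting on the character of $s=s_j$ gives $Y_j\in\mathbb C(s)$ with
$$\frac{dY_j}{ds}-\frac{2s}{(s^2-1)^2}Y_j=c_{j0}.$$
Comparing pole orders shows that $Y_j$ is a polynomial, which must then be divisible by $(s^2-1)^2$. If $Y_j\ne0$, the left side has degree at least three. So $c_{j0}=0$, a contradiction. ∎

Now let $x\in\mathcal H^n$ be a curve tending to $x^*\in S$. Call $j$ a *window index* if $x_j^*$ lies in a window, with center $t_j$. By (2), near $x^*$,
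$$F=\text{quadratic}+\sum_{j\text{ window}}\kappa_jI_{\nu_j+1}(s_j),\qquad s_j=\sigma_j\frac{x_j-t_j}{\varepsilon},\tag{5}$$
with $\kappa_j\ne0$, $\nu_j\in\{1,2\}$ and $\sigma_j=\pm1$. Because $I_1(s)+I_1(-s)=1$ and $I_2(s)-I_2(-s)=s$, the signs can be chosen so that $s_j\le0$ along the curve. Call $j$ an *edge index* if $s_j(x^*)=-1$, and then put $u_j=1+s_j$.

For a *scale* $y\in\mathcal H$ with $y\to\infty$, define
$$\mathcal O_y=\{g:|g|\le y^K\text{ for some }K\},\qquad\mathfrak m_y=\{g:|g|\le y^{-K}\text{ for all }K\}.$$
Germs have eventually constant sign, so integration shows that $\partial=d/dy$ preserves both sets. It also shows that $\partial g\in\mathfrak m_y$ implies $g\in\mathbb R+\mathfrak m_y$. Therefore $\mathbb F=(\mathcal O_y/\mathfrak m_y)(\sqrt{-1})$ is a differential field with constants $\mathbb C$. Write $[g]$ for the residue of $g$.

At scale $y$, a window index is *frozen* if $[s_j]$ is constant. Any other window index is

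- *idle* if $s_j<-1$;
- *hidden* if $s_j>-1$ and $[\rho(s_j)]=0$;
- *visible* if $[\rho(s_j)]\ne0$.

By (1), a hidden index is an edge index with $\log y\prec1/u_j\le y^K$ for some $K$. For an index that is not visible, all $[I_\nu(s_j)]$ are constant.

Group the visible indices into *classes* $\mathcal C$ with equal $[s_j]$. Since $s_j\le0$, Lemma 1 applies to the classes, with $E_{\mathcal C\nu}=[I_\nu(s_{\mathcal C})]$.

Let $V\ni x^*$ be the real affine subspace on which $s_i=s_j$ within each class and $s_j=s_j(x^*)$ for frozen $j$. Projecting $x$ onto $V$ moves it by an element of $\mathfrak m_y^n$ and changes no residue.

**Lemma 2.** *Suppose $\|\nabla F(x)\|\in\mathfrak m_y$.*

1. *For each class $\mathcal C$ and each $\nu$, $\sum_{j\in\mathcal C,\,\nu_j=\nu}\kappa_j=0$. In particular, every class has at least two members.*
2. *If no index is hidden, then $\operatorname{dist}(x,S)\in\mathfrak m_y$.*

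*Proof.* Apply $\partial$ and $\mathrm d$ to $[\nabla F(x)]=0$. By (5), for one symmetric matrix $H$ over $\mathbb F$,
$$H\,\partial[x]=0,\qquad H\,\mathrm d[x]+\Theta=0.$$
Here $\Theta_j=\kappa_j\sigma_j\theta_{\mathcal C\nu_j}/\varepsilon$ for $j\in\mathcal C$, and $\Theta_j=0$ if $j$ is not visible. Multiplying the second identity by $\partial[x]^{\mathsf T}$ gives
$$\sum_{\mathcal C}\partial[s_{\mathcal C}]\sum_{j\in\mathcal C}\kappa_j\theta_{\mathcal C\nu_j}=0.$$
Since $\partial[s_{\mathcal C}]\neq0$, Lemma 1 yields item 1.

For item 2, assume $x\in V$, and let $w$ be affine coordinates on $V$. Idle indices stay outside their windows within distance $y^{-K}$ of $x$, for some $K$. On that part of $V$, each component of $\nabla F$ has the form
$$l(w)+\sum_{\mathcal C,\nu}b_{\mathcal C\nu}I_\nu(s_{\mathcal C}),$$
with $l$ a real affine function and $b_{\mathcal C\nu}\in\mathbb R$. Choose a basis $g_1,\dots,g_r$ of the real span of these expressions, regarded as coefficient vectors $(l,b)$. Then $[g_i]=0$, and hence
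$$[\nabla g_i]\cdot\mathrm d[w]+\sum b^i_{\mathcal C\nu}\theta_{\mathcal C\nu}=0.$$

Suppose $\sum_i\beta_i[\nabla g_i]=0$ with $0\neq\beta\in\mathbb F^r$. Lemma 1 gives $\sum\beta_ib^i=0$, and then $\sum\beta_i\nabla l_i=0$. These equations have real coefficients, so they have a nonzero real solution. For that solution, $\sum\beta_ig_i$ is a real constant with zero residue, hence zero. This contradicts the choice of basis.

Some $r\times r$ block of the Jacobian of $g=(g_i)$ therefore has an inverse of norm at most $y^{K'}$. The second derivatives of $g$ are bounded and $\|g\|\in\mathfrak m_y$. The quantitative inverse function theorem gives a zero of $g$ in $V$ within $2y^{K'}\|g\|\in\mathfrak m_y$ of $x$. This zero lies in $S$. ∎

Thus each exponential gap between the distance and the gradient needs a hidden coordinate, and each gap except the last needs a second coordinate to cancel the first. This gives the height $\lceil n/2\rceil$.

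**Theorem 1.** *Assume (C1), and let $A,b$ be arbitrary.*

1. *On any ball, whenever $\|\nabla F(x)\|$ is positive and sufficiently small,*
$$\operatorname{dist}(x,S)\le\frac{C}{\log_h(1/\|\nabla F(x)\|)}.$$
2. *In a neighborhood of a local minimizer of $F$, the same holds with $\log$ in place of $\log_h$.*

*Proof.* Write $D=\operatorname{dist}(x,S)$ and $g=\|\nabla F(x)\|$.

**Item 1.** If the bound fails, definable choice gives a curve $x\to x^*\in S$ with $1/D\prec\log_h(1/g)$.

Put $y_0=1/D$. Whenever $g\in\mathfrak m_{y_k}$, Lemma 2 supplies an index $j_k$ hidden at scale $y_k$, because $D\notin\mathfrak m_{y_k}$. Set $y_{k+1}=\exp(1/u_{j_k})$, so that
$$\log y_k\prec\log y_{k+1}\le y_k^K.\tag{6}$$
For $k\le h-1$, (6) gives $\log_hy_k\lesssim\log y_0\prec\log_h(1/g)$, and so $g\in\mathfrak m_{y_k}$. Thus $j_0,\dots,j_{h-1}$ and $y_0,\dots,y_h$ are all defined.

If $g\in\mathfrak m_{y_{k+1}}$, then $j_k$ is visible at that scale. By Lemma 2 it has a partner $i_k\ne j_k$ with $u_{i_k}\sim u_{j_k}$. By (6), $u_{j_{k+1}}\prec u_{j_k}$, so indices from different steps are distinct.

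Consequently, $g\in\mathfrak m_{y_h}$ would produce $2h+1>n$ indices. Hence $\log(1/g)\lesssim\log y_h$, and (6) yields
$$1/D\prec\log_h(1/g)\lesssim\log_hy_h\lesssim\log y_1=1/u_{j_0}.$$
The $2h-1$ indices $j_0,i_0,\dots,j_{h-2},i_{h-2},j_{h-1}$ therefore all satisfy $|x_j-x_j^*|\prec D$. For odd $n$ these are all the indices, contradicting $D\le\|x-x^*\|$.

For even $n$, one index $k$ remains, and $|x_k-x_k^*|\gtrsim D$. For $j\ne k$,
$$\nabla_jF(x)=(A^{\mathsf T}A)_{jk}(x_k-x_k^*)+o(D).$$
Since $g\prec D$, we get $(A^{\mathsf T}A)_{jk}=0$. So $F$ splits into a one-variable objective of the same type in $x_k$ and a function of the other variables. The case $n=1$, already proved, gives $D\lesssim1/\log(1/g)+o(D)$. This is again a contradiction.

**Item 2.** If the bound fails at a local minimizer $x^*$, there is a curve $x\to x^*$ with $1/D\prec\log(1/g)$. Then $g\in\mathfrak m_y$ for $y=e^{1/D}$. Project $x$ onto $V$, which moves it by $o(D)$. The function
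$$G=F-F(x^*)-\sum_{j\text{ edge}}\kappa_jI_{\nu_j+1}(s_j)$$
is analytic near $x^*$. It is also nonnegative there. Otherwise analytic curve selection gives an arc on which $G\sim-ct^k$, and the flat edge terms cannot compensate.

By Lemma 2, the terms of each class cancel on $V$. Hence $G|_V$ is a positive semidefinite quadratic form in $x-x^*$. Let $Z\subset V$ be the zero set of this form, an affine subspace.

Since $\partial(F(x))=\nabla F(x)\cdot\partial x\in\mathfrak m_y$, we have $F(x)-F(x^*)\in\mathfrak m_y$. The visible edge terms cancel, and the other edge terms lie in $\mathfrak m_y$. Thus $G(x)\in\mathfrak m_y$ and $\operatorname{dist}(x,Z)\in\mathfrak m_y$.

Because $G\ge0$, its gradient vanishes on $Z$ near $x^*$, so $\|\nabla G(x)\|\in\mathfrak m_y$. It follows that $I_{\nu_j}(s_j)\in\mathfrak m_y$ for every edge index. By (1), $\max(u_j,0)\prec D$.

By (F3), $x$ is within $o(D)$ of the polyhedron $Z\cap\{u_j\le0\text{ for all edge }j\}$. The points of this polyhedron near $x^*$ belong to $S$, a contradiction. ∎

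## IV. Convergence Analysis

We now transfer Theorem 1 to the network. Rescale time so that $\epsilon_2=1$ and $\epsilon_1=\delta$, and put $R=\|\dot z\|$. By (3), $R$ is comparable to $\|\mathbf m\|+\|\dot{\mathbf m}\|+\|\mathbf L\mathbf x\|$.

The next lemma is auxiliary, and no optimality is claimed for (C2). The device that bounds the energy from below is taken from the analysis of Prox-PDA [17].

**Lemma 3.** *Let the $f_i$ be any functions with Lipschitz gradients, put $F=\sum_if_i$, and assume (C2). There is a function $W(z)$ such that*
$$\dot W\le-cR^2,\qquad W=F(\bar x)+O(R^2),\qquad\|\nabla F(\bar x)\|\lesssim R.\tag{7}$$
*If $f\ge0$, then $R(t)^2\lesssim\int_t^\infty R^2<\infty$.*

*Proof.* Let $e=\mathbf L\mathbf x$ and $w=\frac d{dt}(\nabla f(\mathbf x)+\mathbf L\mathbf x)$, so that $\|w\|\le\ell\|\mathbf m\|$ almost everywhere. Differentiating (3) gives
$$\delta\ddot{\mathbf m}+\eta\dot{\mathbf m}+\mathbf L(\dot e+e)/\delta=-w.\tag{8}$$
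Multiplying by $\mathbf L$ gives a linear system with input $w$, output $e$ and state $\xi=(e,\dot e,\ddot e)$. On the eigenspace of an eigenvalue $\mu'\ge\mu$, its transfer function is
$$-\mu'/(\delta s^3+\eta s^2+ks+k),\qquad k=\mu'^2/\delta>8\eta.$$
The denominator is Hurwitz because $\delta<\eta$. At $s^2=-kv$ with $v\ge0$, its squared modulus is
$$k^2\big[(1-\eta v)^2+kv(1-\delta v)^2\big]\ge k^2.$$
This is clear for $v\ge2/\eta$. For $v<2/\eta$ we have $\delta v<1/2$, so the second term is at least $2\eta v$.

The $H_\infty$ norm is therefore at most $\delta/\mu$. By (C2), there is $\gamma>\delta/\mu$ with $\gamma^2\ell^2<\delta\eta$. Take $P$ from (F4). Put $\boldsymbol\nu=\boldsymbol\omega-e/\delta$, so that $\delta\dot{\boldsymbol\nu}=e$, and define
$$W_0=f(\mathbf x)+\tfrac12\mathbf x^{\mathsf T}(\mathbf L+\mathbf L^2/\delta)\mathbf x+\boldsymbol\nu^{\mathsf T}e+\tfrac\delta2\|\mathbf m\|^2+P(\xi)/\delta .$$
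The first four terms have derivative $-\eta\|\mathbf m\|^2+\|e\|^2/\delta$. Hence $\dot W_0\le-c(\|\mathbf m\|^2+\|\xi\|^2)$.

By (8), $\frac d{dt}(\mathbf m^{\mathsf T}\dot{\mathbf m})\ge\|\dot{\mathbf m}\|^2-C\|\mathbf m\|R$. So $W=W_0-\beta\,\mathbf m^{\mathsf T}\dot{\mathbf m}$ satisfies the first relation in (7) for small $\beta>0$. The first equation of (3) gives $\mathbf L\boldsymbol\nu=-\nabla f(\mathbf x)+O(R)$, and also $\|\mathbf x-\mathbf 1\otimes\bar x\|\lesssim R$. Taylor expansion gives the second relation, and summing over agents gives the third.

If $f\ge0$, then $W_0\ge\frac\delta2\frac d{dt}\|\boldsymbol\nu\|^2$. A negative value of the nonincreasing function $W_0$ would force $\|\boldsymbol\nu\|^2\to-\infty$. So $W_0\ge0$, and $\mathbf m,\xi\in L^2$. Equation (8) gives $\dot{\mathbf m}\in L^2$, and thus $R\in L^2$. Finally, the vector field is globally Lipschitz, so $R(t)^2\lesssim\int_t^{t+1}R^2$. ∎

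**Theorem 2.** *Under (C1) and (C2), every trajectory of (3) converges to an equilibrium, and*
$$\operatorname{dist}(z(t),\mathcal E)=O(1/\log_ht).$$
*If the limit of $\bar x(t)$ is a local minimizer of $F$, then $\operatorname{dist}(z(t),\mathcal E)=O(1/\log t)$.*

*Proof.* We use the finite-length argument for damped systems, as in [18]. By Lemma 3, $R\to0$, $W$ decreases to a limit $W_\infty\ge0$, and $F(\bar x)\to W_\infty$.

Although $F$ need not be coercive, (F2) applies on sublevel sets. Indeed, let $T=a\lambda+\varepsilon$. Given $x$, consider the points $x'$ such that $Ax'=Ax$, $x_j'=x_j$ when $|x_j|\le T$, and $\operatorname{sgn}(x_j)x_j'\ge T$ otherwise. All have the same value of $F$ and $\nabla F$. By (F3), one of them lies in a ball depending only on the sublevel set.

Apply (F2) to $|F-W_\infty|$ on that ball, with its zero set removed. Enlarging $\psi'$ if necessary, we may assume that near $0$ it is decreasing and at least $s^{-1/2}$.

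Let $\Delta=W-W_\infty$. If $\Delta$ vanishes at some time, the trajectory is stationary. Otherwise (7) shows that $|F(\bar x)-W_\infty|\ge\Delta/2$ or $R^2\gtrsim\Delta$. In both cases $R\,\psi'(\Delta/2)\gtrsim1$ for large $t$. Hence $\frac d{dt}\psi(\Delta/2)\le-cR$, so $R\in L^1$ and $z(t)$ converges.

Concavity gives $\psi'(s)\lesssim1/s$, so $R\gtrsim\Delta$ and $\dot\Delta\le-c\Delta^2$. Thus $\Delta\lesssim1/t$, and Lemma 3 gives $\|\nabla F(\bar x)\|\lesssim R\lesssim t^{-1/2}$. The first equation of (3) and connectivity give
$$\operatorname{dist}(z,\mathcal E)\lesssim R+\operatorname{dist}(\bar x,S).$$
Theorem 1 completes the proof. ∎

## V. Worst-Case Examples

Both examples use the fact that the network follows a degenerate valley of $F$ at a speed proportional to its slope.

**Lemma 4.** *Let $x^*\in S$. Suppose $\nabla^2F(x^*)$ is singular, but becomes nonsingular when its first row and column are deleted. Define $\Gamma(r)$ near $x^*$ by $x_1=x_1^*+r$ and $\nabla_jF=0$ for $j\ge2$. Suppose $g(r):=\nabla_1F(\Gamma(r))>0$ for small $r>0$.*

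*Assume (C2), or that all $f_i$ are equal. Then some trajectory converges to an equilibrium over $x^*$, and for large $t$ the quantity $r=\bar x_1-x_1^*$ satisfies*
$$\operatorname{dist}(z,\mathcal E)\ge r>0,\qquad\dot r=-(\beta+o(1))\,g(r),\qquad\beta>0.$$

*Proof.* Assume (C2), and restrict (3) to the invariant subspace $\sum_i\omega_i=0$. Let $v$ span $\ker\nabla^2F(x^*)$, with $v_1=1$, and put $\mathbf H=\nabla^2f(\mathbf 1\otimes x^*)$. The linearization at the equilibrium is (3) with $f$ replaced by $\frac12\mathbf x^{\mathsf T}\mathbf H\mathbf x$. Its kernel is spanned by
$$v_0=(0,\mathbf 1\otimes v,\boldsymbol\omega_v),\qquad\mathbf L\boldsymbol\omega_v=-\mathbf H(\mathbf 1\otimes v).$$

Apply (7) to the linearization. It excludes nonconstant periodic solutions. It also excludes solutions $z_0+tv_0$, along which $W$ would be bounded and $R$ a positive constant. Hence the center subspace is $\mathbb Rv_0$, and (F5) gives an invariant curve parametrized by $r$.

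On this curve $\dot z=(v_0+o(1))\dot r$. Therefore
$$\dot{\mathbf m}=o(\dot r),\qquad\mathbf m=(\mathbf 1\otimes v+o(1))\dot r,\qquad\mathbf L\mathbf x=(\delta\boldsymbol\omega_v+o(1))\dot r.$$
Multiply the first equation of (3) by $(\mathbf 1\otimes v)^{\mathsf T}$, and expand $\nabla f$ around $\mathbf 1\otimes\bar x$. This gives
$$-N\eta\|v\|^2\dot r=v^{\mathsf T}\nabla F(\bar x)-\boldsymbol\omega_v^{\mathsf T}\mathbf L\mathbf x+o(\dot r).$$
Since $\nabla F(\bar x)=O(\dot r)$, the nonsingular block gives $\bar x-\Gamma(r)=O(\dot r)$. As $v^{\mathsf T}\nabla^2F(x^*)=0$, it follows that $v^{\mathsf T}\nabla F(\bar x)=g(r)+o(\dot r)$. Thus
$$g(r)=-\big(N\eta\|v\|^2-\delta\|\boldsymbol\omega_v\|^2+o(1)\big)\dot r.$$
The constant is positive by (C2), because $\|\boldsymbol\omega_v\|\le\ell\sqrt N\|v\|/\mu$. So the branch $r>0$ flows to the equilibrium. All stationary points near $x^*$ are of the form $\Gamma(r')$ with $r'\le0$, which gives the distance bound.

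If the $f_i$ are equal, restrict instead to consensus states with $\boldsymbol\omega=0$. There (3) becomes $\delta\ddot x+\eta\dot x+\nabla F(x)/N=0$. Its center subspace is one-dimensional for all $\delta,\eta>0$, and the same computation applies with $\boldsymbol\omega_v=0$. ∎

The next construction nests flat terms, much as the classical examples of large Łojasiewicz exponents nest powers (see [10]). A separable penalty permits no direct composition, so each level is created by cancelling two different windows.

**Theorem 3.** *For every $n\ge1$ and $(\lambda,a,\varepsilon)$ satisfying (C1), there are $A\in\mathbb R^{(h+1)\times n}$ and $b$ with the following property. For every connected graph, every allocation of the rows, and all parameters satisfying (C2), some convergent trajectory obeys*
$$\operatorname{dist}(z(t),\mathcal E)\ge\frac{\varepsilon}{4\log_ht}\qquad\text{for all large }t.$$
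*If instead every agent holds $(A,b)/\sqrt N$, this holds for all $\epsilon_1,\epsilon_2,\eta>0$.*

*Proof.* Let $n=2h-1$ first. Write the coordinates of $x$ as
$$a\lambda-\varepsilon+u_k\quad(1\le k\le h),\qquad\lambda-\varepsilon+v_k\quad(1\le k<h).$$
Let $x^*$ correspond to $u=v=0$, and put $d_k=u_k-v_k$.

The forms $u_1$, $u_{k+1}-d_k$ and $d_k$ $(k<h)$ are a basis of the linear forms in $x-x^*$. So, for some vector $\gamma$, the form $\sum_jq(x_j^*)(x_j-x_j^*)$ lies in the span of the $h+1$ forms
$$u_1,\qquad u_{k+1}-d_k\ \ (k<h),\qquad\gamma^{\mathsf T}d.$$
Take these forms as the rows of $\sqrt{a-1}\,A$. The vector $(q(x_j^*))_j$ then lies in the row space of $A$, so $b$ can be chosen with $\nabla F(x^*)=0$.

Let $\Phi(u)=\varepsilon^2I_3(u/\varepsilon-1)$ and $\phi=\Phi'$. By (2), up to affine terms, $(a-1)p$ equals $\Phi(u_k)-u_k^2/2$ in the first group of coordinates and $-\Phi(v_k)$ in the second. With $B=\mathrm{Id}+\gamma\gamma^{\mathsf T}$, we obtain
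$$(a-1)\big(F-F(x^*)\big)=\Phi(u_h)+\sum_{k<h}\big[\Phi(u_k)-\Phi(u_k-d_k)-u_{k+1}d_k\big]+\tfrac12d^{\mathsf T}Bd.$$
In the coordinates $(u,d)$, the quadratic part does not involve $u_1$ and is nondegenerate in the other variables. The Hessian hypothesis of Lemma 4 therefore holds with $r=u_1$.

Put $d_0=(a-1)g(r)$. On $\Gamma$ we have $d_{h-1}=\phi(u_h)$ and, for $1\le k<h$,
$$d_{k-1}=\phi(u_k)-\phi(v_k),\qquad u_{k+1}=\phi(v_k)+(Bd)_k.\tag{9}$$
Since $0\le\phi'\le1$,
$$0\le d_0\le d_1\le\dots\le d_{h-1}=\phi(u_h).$$

Let $r>0$ be small. If $u_h\le0$, then $d=0$, and (9) gives $u_{k+1}=\phi(u_k)>0$ successively, a contradiction. So $u_h>0$, and $\|d\|=o(u_h)$.

We now argue downward from $k=h-1$. If $u_{k+1}\ge u_h$, then (9) gives $\phi(v_k)\ge u_{k+1}/2$. Hence $v_k>0$ and
$$u_{k+1}\le2\phi(v_k)\le2\phi(u_k)\le u_k,$$
which continues the induction. As $\phi$ is strictly increasing on $(0,\infty)$, all $d_k$ are positive. Thus
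$$0<(a-1)g(r)\le(2\phi)^{\circ h}(r).\tag{10}$$

By (1), $2\phi(u)\le\frac\varepsilon3e^{-\varepsilon/(3u)}$ for small $u>0$. Therefore $g(r)\lesssim1/\exp_h(\varepsilon/(3r))$. Along the trajectory of Lemma 4, the time derivative of $\exp_h(\varepsilon/(4r))$ then tends to zero. So $\exp_h(\varepsilon/(4r))\le t$ for large $t$, which is the claim.

For even $n$, append a zero column with $x_n^*=0$. Since $p''(0)>0$, the argument is unchanged. ∎

The points $\Gamma(r)$ also show that item 1 of Theorem 1 is sharp. For $n\ge3$ the Hessian at $x^*$ is indefinite. Theorem 2 shows that such a slow trajectory cannot end at a local minimizer. The single logarithm, in contrast, occurs robustly at minimizers.

**Theorem 4.** *Let $n\ge2$, $A=\alpha(1,1,0,\dots,0)$ and $b=-\alpha b_0$, where*
$$2\varepsilon+\lambda/\alpha^2<b_0<\lambda-\varepsilon.\tag{11}$$
*Under (C1) and (C2), there is a nonempty open set of initial states for which $\bar x(t)$ converges to a global minimizer of $F$ and $\operatorname{dist}(z(t),\mathcal E)=\Theta(1/\log t)$.*

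*Proof.* Put $s=b_0-\lambda/\alpha^2$ and $x^*=(-\varepsilon,\varepsilon-s,0,\dots,0)$. Then $q(x_1^*)=q(x_2^*)=-\lambda$, so $x^*\in S$.

The function $F$ is convex on the cube $\|x\|_\infty\le\lambda-\varepsilon$, which contains $x^*$. With $c_0=\lambda\varepsilon-p(\varepsilon)\ge0$, outside the cube we have
$$F\ge\lambda(\lambda-\varepsilon)-c_0>\lambda b_0-\frac{\lambda^2}{2\alpha^2}-2c_0=F(x^*).$$
So $x^*$ is a global minimizer.

Lemma 4 applies, with $x_1+x_2=-s$ on $\Gamma$ and $g(r)=2\lambda I_1(r/\varepsilon-1)$. Here $\mathbf H\succeq0$. The last assertion of Lemma 3, applied to the linearization, shows that every nonzero eigenvalue has negative real part.

Choose $C^2$ coordinates $(r,w)$ on $\sum_i\omega_i=0$ in which the center curve is $w=0$. Near the equilibrium, for some $c>0$,
$$\|w(t)\|\le C\|w(0)\|e^{-2ct},\qquad\dot r=X(r)+O(\|w\|).$$
Here $X(r)=-(\beta+o(1))g(r)$, so $-cr\le X(r)<0$ for small $r>0$.

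Take $r(0)>0$ small and $\|w(0)\|<c'r(0)$, with $c'$ small. Integrating $(e^{ct}r)^{\textstyle\cdot}\ge-C\|w(0)\|e^{-ct}$ and $\dot r\le C\|w\|$ gives
$$\tfrac12r(0)e^{-ct}\le r(t)\le2r(0).$$
The trajectory therefore stays in the chart. By Theorem 2 it converges, necessarily to the equilibrium with $r=0$.

For a suitable $C'$, the function $\tilde r=r-C'e^{-2ct}$ satisfies $\tilde r\sim r$ and $\dot{\tilde r}\ge X(r)$. By (1), $e^{\varepsilon/(4\tilde r)}\le t$ for large $t$. Hence $\operatorname{dist}(z,\mathcal E)\ge r\gtrsim1/\log t$, and Theorem 2 gives the matching upper bound.

Adding a common vector to all $\omega_i$ is a symmetry of (3). The set of initial states just found therefore extends to an open subset of the full state space. ∎

**Remark 1.** The outer search of [1] cannot tune this example away. If its box has $3\varepsilon_{\max}<\lambda_{\min}$, choose $b_0\in(2\varepsilon_{\max},\lambda_{\min}-\varepsilon_{\max})$ and $\alpha$ large. This one data set satisfies (11) throughout the box, so Theorem 4 applies at every point of the box where (C2) holds. The estimate of [1] is not contradicted, since $x^*$ violates the coefficient-gap hypothesis imposed there.

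**Remark 2.** Changing the kernel does not restore exponential convergence. Let $\rho$ be any even $C^1$ probability density that is positive exactly on $(-1,1)$. Lemma 4 and the proof of (10) remain valid, and $\phi(u)\lesssim u^2$. Hence $g(r)\lesssim r^{2^h}$, and some trajectory has $\operatorname{dist}(z,\mathcal E)\gtrsim t^{-1/(2^h-1)}$.

**Remark 3.** Less smoothing does restore it. SCAD is already $C^1$ at $\pm\lambda$ and $\pm a\lambda$, so it suffices to replace its derivative by $\lambda t/\varepsilon$ on $[-\varepsilon,\varepsilon]$. Then $\nabla F$ is Lipschitz and piecewise affine, and $F$ has finitely many critical values. Robinson's theorem [19] gives $\operatorname{dist}(x,S)\lesssim\|\nabla F(x)\|$ whenever the gradient is small. Under (C2), Lemma 3 then yields $W-W_\infty\lesssim R^2$ for large $t$, so every trajectory converges exponentially.

## VI. Conclusion

Under (C1) and (C2), the worst-case distance of the mollified SCAD network to its equilibrium set is exactly of order $1/\log_{\lceil n/2\rceil}t$. Among trajectories converging to local minimizers, with $n\ge2$, it is exactly of order $1/\log t$. The exponential estimate of [1] therefore cannot be extended to degenerate equilibria. The slowdown comes from the flat ends of the mollification windows, and it disappears when only the kink at the origin is rounded by a quadratic.
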